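# On Average-Linkage: how much damage can one outlier do?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the effect of outliers on the tree built by Average-Linkage. Tang and Monteleoni (2016) seed Lloyd's algorithm by running Single-Linkage on a uniform sample. Their guarantee deteriorates when the sample is too large, because a large sample contains outliers. This raises a question about linkage itself: is there a classical linkage rule under which each outlier misplaces only a bounded number of points? Earlier guarantees of this kind use specially designed algorithms, and require every cluster to outnumber all the outliers.

We show that unmodified Average-Linkage has this property in every metric space. If a clustering is strongly stable with margin $1+\gamma$ and an adversary inserts $z$ points, the tree recovers all but $(2/\gamma)^{O(1/\gamma)}z$ of the original points, whatever the number and sizes of the clusters. This rate is tight, even in Euclidean space, and it improves to a polynomial in $1/\gamma$ for isolated clusters. Single-, Complete- and Weighted-Linkage admit no such bound at any margin. As an application, we obtain a seeding heuristic whose failure probability decays exponentially in the sample size.

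## 1 Introduction

Linkage heuristics are among the oldest tools in clustering, and they have a reputation for being fragile. A few badly placed points can cause a wrong merge, which is never undone and may cause further wrong merges. The usual response in theory has been to design new algorithms that guard against such points [2, 3, 4].

The seeding method analyzed by Tang and Monteleoni [11] takes a different route. It runs Single-Linkage on a sample that is large enough to meet every cluster, yet small enough to miss every outlier. As they remark, their success probability does not tend to one as the sample grows. The Buckshot heuristic [6], which their method resembles, merges by a group average instead. We ask whether this choice matters, that is, whether averaging confines the effect of an outlier or lets it spread through the tree. We find that any fixed margin of separation confines it, and we determine how the damage grows as the margin shrinks.

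## 2 Preliminaries

The dataset $X$ consists of $n$ points, possibly coincident, in a metric space with distance $d$. For nonempty $A,B\subseteq X$, we write $d(A,B)$ for the average of $d(x,y)$ over $A\times B$. An arbitrary subset $Z\subseteq X$, unknown to the algorithm, consists of *outliers*. The other points are *clean*.

**Algorithm 1** Average-Linkage

1. Start with each point as its own component.
2. While more than one component remains, merge two components $A,B$ minimizing $d(A,B)$, breaking ties arbitrarily.

**Algorithm-related notation** A *node* is a set that is a component at some stage. Any two nodes are nested or disjoint. The *height* of a merge, and of the node it creates, is $d(A,B)$. Leaves have height zero. Heights never decrease during the run, since $d(A\cup B,C)$ is a convex combination of $d(A,C)$ and $d(B,C)$. We let $\mathcal P(t)$ be the partition obtained after all merges of height at most $t$. Distinct members of $\mathcal P(t)$ have average distance greater than $t$.

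**Our goal and clusterability assumptions** The *loss* of a tree on disjoint clusters $G_1,\dots,G_k$ is
$$\min\ \sum_{r=1}^k |G_r\setminus A_r|,$$
where the minimum is over pairwise disjoint sets $A_r$, each a node or empty. A point thus counts as lost if it is placed in the wrong node or in none. We do not ask the nodes to cover $X$, since a sufficiently remote outlier is always merged last. We assume throughout that clean points in different clusters do not coincide.

**Definition 1.** *Let $G$ be a nonempty set of clean points, and let $\lambda>1$.*

- *$G$ is $\lambda$-stable if $d(A,y)\ge\lambda\, d(A,G\setminus A)$ for every nonempty $A\subsetneq G$ and every clean $y\notin G$.*
- *$G$ is $\lambda$-isolated, at scale $L>0$, if $\lambda\operatorname{diam}(G)\le L\le d(x,y)$ for every $x\in G$ and every clean $y\notin G$.*

The first condition is the strong stability of [2] with a margin. The second implies the first. Between them lies *strict separation with margin $\lambda$*, which asks that $d(x,y)\ge\lambda d(x,x')$ for all $x,x'\in G$ and clean $y\notin G$.

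**Euclidean data** For a ground-truth clustering $T_1,\dots,T_k$ of a Euclidean dataset, we follow the notation of [11]. Cluster $T_r$ has size $n_r$, mean $\mu_r$ and cost $\phi_*^r=\sum_{x\in T_r}\|x-\mu_r\|^2$. We put $\phi_*=\sum_r\phi_*^r$, $p_{\min}=\min_r n_r/n$ and $\alpha=\min_{r,s}n_r/n_s$. We assume that $k\ge2$, that $\phi_*>0$, and that the means are distinct.

**Definition 2** ([11]). *The clustering is $f$-center separable if, for all $r\ne s$,*
$$\|\mu_r-\mu_s\|\ge f\sqrt{\phi_*}\Big(\frac1{\sqrt{n_r}}+\frac1{\sqrt{n_s}}\Big).$$

### 2.1 Related work

For $f>\max\{1/\alpha,32\}$, Tang and Monteleoni [11] prove that Single-Linkage on $m$ samples gives good seeds with probability at least
$$1-m\,e^{-2(f/4-1)^2w_{\min}^2}-k\,e^{-mp_{\min}}. \tag{1}$$
Here $w_{\min}$ is the smallest ratio, over the clusters, of the average to the maximal squared distance from the mean. The bound is vacuous for large $m$, and one distant point can make it vacuous for every $m$.

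Balcan, Blum and Vempala [2] showed that Average-Linkage recovers strongly stable clusterings when there are no outliers. For strict separation with outliers they gave a different algorithm, which needs clusters of size at least $5|Z|$. The closest work to ours is that of Balcan, Liang and Gupta [4]. Their median-based linkage takes the noise level as input and needs clusters larger than $6|Z|$. They also give an example on which Average-Linkage fails, but it corrupts one similarity at every point, and deleting a few points does not repair it. A modified, robust average linkage appears in [3].

The effect of added points on flat partitions is studied in [1, 7]. Laber and Batista [9] analyze the cohesion and separation of Average-Linkage clusters. We know of no earlier bound on the loss per adversarial outlier for the Average-Linkage tree.

### 2.2 Our contributions

In Section 3 we bound the loss by a multiple of $|Z|$ that depends only on the margin. The size conditions in [2, 4] limit the outliers to an $O(1/k)$ fraction of the data, and to fewer if some cluster is small. Our bound tolerates a constant fraction for all $k$ and all cluster sizes. It also covers stable clusters that are not strictly separated, and the algorithm has no parameters. In exchange, we use a margin and the triangle inequality, and we may lose some clean points. The guarantees of [2, 4] have none of these three limitations.

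In Section 4 we return to center separability and remove the second term of (1). In Section 5 we prove a matching lower bound, so that the worst-case loss per outlier at margin $1+\gamma$ is
$$(1/\gamma)^{\Theta(1/\gamma)}\qquad\text{as }\gamma\to0.$$
We also show that three other classical linkage rules have unbounded loss per outlier.

## 3 Analysis of the loss

We divide the run into phases according to height. In each phase the set of affected points grows by a bounded factor, and each cluster is at risk during a bounded number of phases.

**Charging to outliers** For $E\subseteq X$ and $0<\theta\le1$, let $S_\theta(E)$ be the union of all nodes $A$ with $|A\cap E|\ge\theta|A|$. The maximal such nodes are disjoint, so
$$E\subseteq S_\theta(E),\qquad |S_\theta(E)|\le |E|/\theta. \tag{2}$$
If $x\notin S_\theta(E)$, then $E$ has density less than $\theta$ in every node containing $x$. This is the stopping-time construction of Calderón and Zygmund [5], applied to the tree.

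**Averages along the tree** We extend functions on $X$ to sets and to probability measures by averaging. A *mixture* of a merge $(A,B)$ is a convex combination of the uniform measures on $A$ and $B$. In particular, $A\cup B$ is a mixture.

Part (a) of the next lemma adapts the fact that the average distance inside a node is at most its height [9]. Part (b) uses a tangent-line argument of the kind found in Bellman-function proofs of the John–Nirenberg inequality [10].

**Lemma 1** (main lemma). *Let $p:X\to[0,1]$ and $F:X\to[0,\infty)$ satisfy $p(x)F(x)=0$ for all $x$. Let $\eta\ge0$, and suppose that every merge $(A,B)$ of height at most $t$ satisfies*
$$p(A)F(B)+p(B)F(A)\le\eta .$$
*Then:*

*(a) every mixture $\pi$ of such a merge satisfies $2p(\pi)F(\pi)\le\eta$;*

*(b) every node $N$ of height at most $t$ with $p(N)\ge\frac12$ satisfies $F(N)\le2\eta(1-p(N))$.*

*Proof.* Both inequalities hold at leaves, and we use induction. If $\pi$ gives weight $s$ to $A$, then
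$$2p(\pi)F(\pi)=s^2\,2p(A)F(A)+(1-s)^2\,2p(B)F(B)+2s(1-s)\big[p(A)F(B)+p(B)F(A)\big]\le\eta .$$

For (b), let $N=A\cup B$. The desired inequality is affine in $(p,F)$, so it follows by averaging if $p(A),p(B)\ge\frac12$. Otherwise we may assume $p(A)\ge p(N)\ge\frac12>p(B)$. Let $\pi$ be the mixture with $p(\pi)=\frac12$. By (a), $F(\pi)\le\eta=2\eta(1-p(\pi))$. The inequality therefore holds at both $A$ and $\pi$, and $N$ is a convex combination of these two. □

The first consequence is that a small impurity has little effect on average distances, although we have placed no bound on where the outliers lie.

**Lemma 2.** *Let $G\subseteq X$ have diameter $\rho$, and let $\epsilon\le\frac12$.*

*(a) If a node $A$ of height at most $t$ has at most an $\epsilon$ fraction of its points outside $G$, then the average of $\min_{y\in G}d(x,y)$ over $x\in A$ is at most $2\epsilon t$.*

*(b) If two distinct members $A,A'$ of $\mathcal P(t)$ each have at most an $\epsilon$ fraction outside $G$, then*
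$$(1-4\epsilon)t<\min\{\rho,\ d(A\cap G,A'\cap G)+2\epsilon\rho\}.$$

*Proof.* Let $p$ be the indicator of $G$, and let $F(x)=\min_{y\in G}d(x,y)$. Then $p(x)F(y)+p(y)F(x)\le d(x,y)$ for all $x,y$. Lemma 1 applies with $\eta=t$ and gives (a).

For (b), move every point of $A$ and $A'$ to a nearest point of $G$. By (a), this lowers $d(A,A')>t$ by at most $4\epsilon t$. After the move, all distances are at most $\rho$. Moreover, all but a $2\epsilon$ fraction of the pairs lie in $(A\cap G)\times(A'\cap G)$ and have not moved. □

**One phase of merges** The second consequence is that two well-separated families of components can mix only in proportion to the mass that belongs to neither.

**Lemma 3.** *Let $\mathcal P$ be $\mathcal P(t)$, or let it be the partition into singletons with $t=0$. Let $a,b:X\to[0,1]$ be constant on its members, with $a(x)b(x)=0$ for all $x$, and put $c=1-a-b$. Suppose that, for some $g>0$ and all distinct $A,B\in\mathcal P$,*
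$$d(A,B)\ge t+g\big[a(A)b(B)+a(B)b(A)\big]. \tag{3}$$
*Let $N$ be a node of height at most $t+g/4$.*

*(a) If $c(N)<\frac14$, then either $a(N)>\frac12$ and $b(N)\le c(N)$, or the same holds with $a$ and $b$ exchanged.*

*(b) If $x\in N$ has $a(x)>0$, and $c<\frac14$ on every node containing $x$, then $a(N)>\frac12$.*

*Proof.* For a merge inside a member of $\mathcal P$, the bracket in (3) is zero. Any other merge joins two unions of members, so it satisfies (3) by averaging. The bracket is therefore at most $\frac14$ for every merge of height at most $t+g/4$. Lemma 1 applies to $(a,b)$ and to $(b,a)$ with $\eta=\frac14$. In particular, $a(\pi)b(\pi)\le\frac18$ for every node or mixture $\pi$ in this range.

If $a(\pi),b(\pi)\le\frac12$, then expanding $(1-2a(\pi))(1-2b(\pi))\ge0$ gives $a(\pi)+b(\pi)\le\frac34$. Thus
$$a(\pi)\le\tfrac12\ \text{ and }\ b(\pi)\le\tfrac12\quad\Longrightarrow\quad c(\pi)\ge\tfrac14. \tag{4}$$
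In (a) we may therefore assume $a(N)>\frac12$. Lemma 1(b) gives $b(N)\le\frac12(b(N)+c(N))$, as required.

In (b) we have $a(x)=1-c(x)>\frac34$. Suppose that $a$ falls to $\frac12$ or below on the path from $x$ to $N$. Then some mixture between two consecutive nodes of the path has $a=\frac12$, hence $b\le\frac12$. It also has $c<\frac14$, which contradicts (4). □

**Iterating the phases** We now use stability to restore hypothesis (3) after each phase.

**Theorem 1.** *Let $0<\gamma\le1$, and suppose that $X\setminus Z$ is partitioned into $(1+\gamma)$-stable clusters $G_1,\dots,G_k$. Then the Average-Linkage tree of $X$ has loss at most $(320/\gamma)^{33/\gamma}\,|Z|$ on these clusters.*

*Proof.* Put $\theta=\gamma/320$, $\epsilon=2\theta$ and $J=\lceil30/\gamma\rceil$. Define
$$D_0=S_\theta(Z),\qquad D_{j+1}=S_\theta(D_j),\qquad D=D_J .$$
For each cluster $G$ we will find a node $A$ such that
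$$|G\setminus A|\le|G\cap D|/\epsilon,\qquad\text{and either }A\cap G\subseteq D\text{ or }A\subseteq G\cup D. \tag{5}$$
Let $\rho=\operatorname{diam}(G)$. If $\rho=0$, the member of $\mathcal P(0)$ containing $G$ satisfies (5), so assume $\rho>0$.

Color the points of $G$ red and the other clean points blue. Call a node red, or blue, if at least a $1-\epsilon$ fraction of its points have that color. Let $t_j=(\rho/16)(1+\gamma/8)^j$. Since $\ln(1+\gamma/8)\ge\gamma\ln(9/8)$, we have $t_J>2\rho$. Consider the following statement.

> $(I_j)$ Every point outside $D_j$ lies in a member of $\mathcal P(t_j)$ of its own color.

*The first phase.* Let $x^*\in G$ maximize $d(x,G\setminus\{x\})$, and call the maximum $R$. The triangle inequality, averaged over $G$, gives $\rho\le2R$. Let $y$ be blue. Stability applied to $\{x^*\}$ and to $G\setminus\{x^*\}$ gives $d(G,y)\ge R$. For any red $x$, stability also gives $d(x,G)\le d(x,y)$, so
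$$R\le d(G,y)\le d(G,x)+d(x,y)\le2d(x,y).$$
Hence red and blue points are at distance at least $\rho/4$.

Apply Lemma 3 to the singletons, with $g=\rho/4$ and with $a,b$ the indicators of the two colors. If $x\notin D_0$ is red, its member $N$ of $\mathcal P(t_0)$ has $1-a(N)\le2c(N)<\epsilon$. The blue case is symmetric, so $(I_0)$ holds.

*The later phases.* Let $j\le J$ and write $t=t_j$. Suppose that $(I_j)$ holds and that
$$|G\cap D|<\epsilon\,|G\setminus A|\quad\text{for every }A\in\mathcal P(t). \tag{6}$$
We show that $j<J$ and that $(I_{j+1})$ holds.

By (6) we have $G\not\subseteq D$, so $\mathcal P(t)$ has a red member. Let $A$ be any red member. Since $\rho\le16t$, Lemma 2(b) gives $d(A\cap G,A'\cap G)\ge(1-36\epsilon)t$ for every other red member $A'$. By $(I_j)$ and (6), these other red members contain all but an $\epsilon$ fraction of the nonempty set $G\setminus A$. Therefore
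$$d(A\cap G,\,G\setminus A)\ge(1-37\epsilon)t .$$
The left side is at most $\rho$, so $t<2\rho$ and $j<J$. By stability, every blue member $B$ satisfies
$$d(A,B)\ge(1-\epsilon)^2(1+\gamma)(1-37\epsilon)\,t\ge(1+\gamma-78\epsilon)\,t\ge(1+\gamma/2)\,t .$$

Thus (3) holds with $g=\gamma t/2$, where $a$ and $b$ now indicate the unions of the red and of the blue members. Note that $t+g/4=t_{j+1}$. By $(I_j)$, the function $c$ vanishes outside $D_j$.

Let $x\notin D_{j+1}$ be red, and let $N$ be its member of $\mathcal P(t_{j+1})$. Then $a(x)=1$, and $D_j$ has density less than $\theta$ in every node containing $x$. Lemma 3 gives $b(N)\le c(N)<\theta$. Every point of $N$ that is not red lies in $D_j$ or in a blue member of $\mathcal P(t)$. Such points form less than a $2\theta$ fraction of $N$, so $N$ is red. The blue case is symmetric, and $(I_{j+1})$ follows.

*Conclusion.* For some $j\le J$, therefore, $(I_j)$ holds and (6) fails at some $A\in\mathcal P(t_j)$. If $A\cap G\not\subseteq D$, then $(I_j)$ shows that $A$ is red and contains no blue point outside $D$. This proves (5).

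For $G=G_r$, let $A_r=\emptyset$ if $A\cap G_r\subseteq D$, and let $A_r=A$ otherwise. In both cases $|G_r\setminus A_r|\le(1+1/\epsilon)|G_r\cap D|$. A nonempty $A_r$ contains a point of $G_r\setminus D$, which lies in no other $A_s$. The chosen nodes are thus not nested, so they are disjoint. By (2), the loss is at most
$$(1+1/\epsilon)\,\theta^{-(J+1)}|Z|\le\theta^{-(J+2)}|Z|,$$
and $J+2\le33/\gamma$. □

For isolated clusters, $O(\log(2/\gamma))$ phases suffice, and each costs only a factor of four. We give the proof in the Appendix.

**Theorem 2.** *Let $(\lambda,\kappa)$ be $(8,16)$, or $(1+\gamma,(6/\gamma)^6)$ with $0<\gamma\le1$. There is a set $D\supseteq Z$ with $|D|\le\kappa|Z|$ such that every $\lambda$-isolated set $G\not\subseteq D$ has a node $A$ with*
$$A\setminus D=G\setminus D .$$
*If $\lambda=8$ and $G$ is isolated at scale $L$, then $A$ can be taken in $\mathcal P(L/4)$.*

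**Remark:** One set $D$ serves all isolated sets at all scales, so an entire nested hierarchy survives outside $D$. Disjoint isolated sets receive disjoint nodes, since neither node can contain the other. The loss on any isolated clustering is therefore at most $|D|$.

## 4 A heuristic seeding that tolerates oversampling

Under center separability, the tails of the clusters play the role of outliers. We first show that the tree alone is accurate. Let $\sigma_r^2=\phi_*^r/n_r$.

**Theorem 3.** *Run Average-Linkage on a Euclidean dataset, and let $f>72$.*

*(a) If $\|\mu_r-\mu_s\|\ge f(\sigma_r+\sigma_s)$ for all $r\ne s$, then the loss on $T_1,\dots,T_k$ is at most $(72/f)^2n$.*

*(b) If the clustering is $f$-center separable, then every $T_r$ has a node $A_r$ with $|A_r\triangle T_r|\le(72/f)^2n_r$.*

*Proof.* (a) Let $G_r$ consist of the points of $T_r$ within $f\sigma_r/18$ of $\mu_r$, and let $Z$ be all remaining points. Markov's inequality gives $|Z|\le324n/f^2$. The set $G_r$ has diameter at most $f\sigma_r/9$. Its points are at distance at least $\frac{17}{18}\|\mu_r-\mu_s\|$ from those of $G_s$, so it is 8-isolated. By Theorem 2, only points of $D$ are lost, and $|D|\le16|Z|$.

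(b) Fix $r$, put $u=(f/18)\sqrt{\phi_*/n_r}$, and let $Z$ be the set of points farther than $u$ from their own mean. Then $|Z|\le324n_r/f^2$, and $T_r\setminus Z$ is 8-isolated at scale $16u$. The set $D$ of Theorem 2 has $|D|\le(72/f)^2n_r<n_r$. Hence some node satisfies $A_r\triangle T_r\subseteq D$. □

**Remark:** Neither part involves $\alpha$ or $w_{\min}$. When the clusters have equal costs, the separation required in (a) is smaller than that of Definition 2 by a factor of $\sqrt k$.

To obtain seeds, we must also choose $k$ nodes. Stopping at $k$ components would spend components on remote outliers, so we count only the large ones. A cut based on component sizes is used for Single-Linkage in [8].

**Algorithm 2** Average-Linkage seeding, with inputs $k$, $m$ and $p_{\min}$

1. Draw $m$ independent uniform points of $X$, and run Average-Linkage on them.
2. Call a component *large* if it has at least $mp_{\min}/2$ points. Find the last stage that has at least $k$ large components, and report failure if there is none.
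3. Return the means of the large components at that stage.

**Theorem 4.** *Suppose the clustering is $f$-center separable with $f\ge288/\sqrt\alpha$, and let $\Delta=\min_{r\ne s}\|\mu_r-\mu_s\|$. For every $m$, the following holds with probability at least*
$$1-(k+1)\,e^{-mp_{\min}/3072}.$$
*Algorithm 2 returns $k$ seeds, which can be indexed so that $\|\nu_r-\mu_r\|<\Delta/4$ for all $r$. The first assignment step of Lloyd's algorithm then produces clusters $C_r$ with $|C_r\triangle T_r|\le16n_r/f^2$.*

*Proof idea:* Theorem 2 gives $k$ large components at a common height, and too few points remain to form another. Lemma 2 keeps their means in place until two of them merge. The full proof is in the Appendix.

**Remark:** Compared with (1), the bound has no $w_{\min}$, tends to one as $m\to\infty$, and needs $1/\sqrt\alpha$ in place of $1/\alpha$. The numerical constants are larger, and we have not optimized them.

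## 5 Bad instances

We first show that the rate in Theorem 1 cannot be improved. In the construction, a contaminated component repeatedly captures a much larger group of points and keeps it from joining its own cluster.

**Theorem 5.** *There is a constant $c_0>0$ with the following property. For every sufficiently small $\gamma>0$, some Euclidean dataset consists of $(1+\gamma)$-stable clusters and a single outlier, and Average-Linkage has loss at least $(1/\gamma)^{c_0/\gamma}$ on it.*

*Proof.* Put
$$M=\Big\lfloor\frac1{2000\gamma}\Big\rfloor,\qquad J=\Big\lfloor\frac M{20}\Big\rfloor-1,\qquad \delta=\frac1{1000M},\qquad t_j=1+100j\delta .$$
We may assume $M\ge60$. Note that $\delta\ge2\gamma$ and $t_{J+1}\le1.005$.

*The sites.* We use the origin $O$ and a sequence of sites $Q_0,P_1,Q_1,\dots,P_J,Q_J$ with $\|P_j\|=t_j$ and $\|Q_j\|=1.02$. We prescribe the following *near* pairs, whenever both sites exist:

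- $P_1$ is at distance $1$ from $Q_0$.
- For $j\ge1$, $Q_j$ is at distance $t_j+\delta$ from each of $P_j$, $Q_{j-1}$ and $P_{j-1}$.
- For $j\ge1$, $P_{j+1}$ is at distance $t_j$ from $P_j$, and at distance $t_{j+1}+\delta$ from $Q_j$.

All other pairs in the sequence have inner product $0.45$, and hence distance in $[1.04,1.09]$.

To see that such vectors exist, note that a near pair has inner product within $0.1$ of $0.45$, and that each site is in at most five near pairs. Subtracting $0.45$ from every entry of the prescribed Gram matrix leaves diagonal entries of at least $0.55$ and absolute off-diagonal row sums of at most $0.5$. The Gram matrix is therefore positive definite.

*The points.* Place the outlier at $Q_0$. Give $P_j$ exactly $M-1$ times as many points as all earlier sites in the sequence together. Give $Q_j$ as many points as all earlier sites together. Place $N$ points at $O$, with $N$ sufficiently large. The clusters are $G=O\cup P_1\cup\dots\cup P_J$ and $Q_1,\dots,Q_J$.

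*Stability.* Each $Q_j$ has diameter zero and is stable. Let $\emptyset\ne A\subsetneq G$, and let $y\notin G$ be clean. Every $x\in G$ satisfies $d(x,y)\ge\|x\|+\delta$. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $A$.

If $A$ contains at most half of the points at $O$, then
$$d(A,G\setminus A)\le d(A,O)+o(1),\qquad d(A,y)\ge d(A,O)+\delta .$$
This suffices because $\gamma\, d(A,O)\le1.005\gamma<\delta$. Otherwise $d(A,G\setminus A)\le1.005+o(1)$ and $d(A,y)\ge1.02-o(1)$, which also suffices.

*The run.* Coincident points merge first, and then $Q_0$ merges with $P_1$. We claim that this component absorbs the rest of the sequence in order.

Suppose that it is $W=Q_0\cup P_1\cup\dots\cup P_j$ and that all other sites are still separate. The site $P_j$ makes up a $1-1/M$ fraction of $W$, and $Q_{j-1}$ makes up at least half of the remainder. The sites before $P_{j-1}$ make up at most a $1/(2M^2)$ fraction. Therefore
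$$d(W,Q_j)\le t_j+\delta+\frac{0.09}{2M^2}\le t_j+2\delta .$$
Let $V$ be $O$ or a site $P_l$ with $l>j$. Then $d(P_j,V)\ge t_j$ and $d(Q_{j-1},V)\ge1.02$. All distances between distinct sites are at least $1$, so
$$d(W,V)\ge\Big(1-\frac1M\Big)t_j+\frac{1.01}M\ge t_j+5\delta .$$
Every other pair of components is at distance at least $t_{j+1}$. Hence the next node is $W'=W\cup Q_j$, half of which lies at $Q_j$.

If $j<J$, then
$$d(W',P_{j+1})\le\tfrac12\Big(t_j+\frac{0.09}M\Big)+\tfrac12(t_{j+1}+\delta)=t_{j+1}-4.5\delta .$$
The distances from $W'$ to $O$ and to each $P_l$ with $l>j+1$ are at least $1.01$. Every other pair is again at distance at least $t_{j+1}$. So $W'$ absorbs $P_{j+1}$, which proves the claim.

*The loss.* The site $O$ is merged last. If the node chosen for $G$ meets both $O$ and $P_J$, it is the root, and all of $Q_J$ is lost. Otherwise all of $O$ or all of $P_J$ is lost. The loss is thus at least $|P_J|=(M-1)(2M)^{J-1}=(1/\gamma)^{\Omega(1/\gamma)}$. □

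**Remark:** If we reset $d(P_i,P_l)=t_i$ for all $i<l$, the nonzero distances remain in $[1,2]$ and still form a metric. Every estimate on the run remains valid, and the clusters become strictly separated with margin $1+\gamma$. In general metrics, Theorem 1 is therefore tight for strict separation too.

The margin is also needed for isolated clusters. On the line, place $N$ points at each of $0$, $1$ and $2+\gamma$, with the first two groups forming one cluster. Add an outlier at $3/2$. It joins the middle group, which then joins the right group whenever $N+1<1/\gamma$. The loss is at least $N$, so the constant in Theorem 2 must be $\Omega(1/\gamma)$.

For other linkage rules, no margin helps. Single- and Complete-Linkage compare components by their smallest and largest pairwise distance, respectively. Weighted-Linkage defines the distance to a merged component as the plain mean of the distances to its two children.

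**Proposition 1.** *Fix one of these three rules and an integer $J\ge3$. For every $N$, there is a dataset on the line with two $2^{J-2}$-isolated clusters, $3N$ clean points and at most $2^J$ outliers, on which the loss is at least $N$.*

*Proof.* Place $N$ points at each of $-1$, $1$ and $2^J$. The first two groups form one cluster and the third forms the other. It suffices to show that the group at $1$ joins the group at $2^J$ before it joins the group at $-1$.

For Single-Linkage, put outliers at $2,3,\dots,2^J-1$.

For the other two rules, put outliers at $\pm2^j$ for $1\le j<J$. Suppose that $R_j=\{1,2,4,\dots,2^j\}$ and $-R_j$ have formed and that the other sites are still separate. Those sites are at least $2^{j+1}$ apart.

- Under Complete-Linkage, $R_j$ is at distance $2^{j+1}-1$ from the next site and at distance $2^{j+1}$ from $-R_j$.
- Under Weighted-Linkage, $R_j$ acts as a point at $y_j$, where $y_0=1$ and $y_j=(y_{j-1}+2^j)/2$. Thus $y_j=(2^{j+1}+2^{-j})/3$, and $2^{j+1}-y_j<\min\{2y_j,2^{j+1}\}$.

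In both cases each side absorbs its next site before any other merge occurs. Finally, $R_{J-1}$ absorbs the group at $2^J$. □

If the outliers are assigned to the first cluster and $N$ is large, these datasets are $(2^J/3)$-center separable. The three rules ignore multiplicities, so they make the same wrong merge on every sample that meets all the sites. As $m\to\infty$, this happens with probability tending to one. The harm that oversampling does to the Single-Linkage tree is therefore not an artifact of the bound (1).

## 6 Future work

For isolated clusters, the worst-case loss per outlier lies between $\Omega(\gamma^{-1})$ and $O(\gamma^{-6})$, and we do not know the exponent. The instance of Theorem 5 has dimension of order $1/\gamma$, so a better bound may hold in fixed dimension. Finally, Theorem 3(b) shows that the tree contains every cluster without any balance assumption, whereas Algorithm 2 needs one in order to pick the clusters out. It would be useful to have an equally simple selection rule that works for constant $f$.

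## Appendix

### Proof of Theorem 2

For $\lambda=8$, take $J=1$ and $\theta=1/16$. For $\lambda=1+\gamma$, let $J$ be the least integer with $(3/4)^J\le\gamma/4$, and take $\theta=\frac12(3/16)^J$. In the second case,
$$1/\theta\le2(4/3)^{6J}\le2\Big(\frac{16}{3\gamma}\Big)^6\le(6/\gamma)^6 .$$
Thus $D=S_\theta(Z)$ has the required size. In both cases $4^J\theta\le\frac14$ and
$$(1-2\cdot4^J\theta)\big(1-(3/4)^J\big)\ge1/\lambda, \tag{7}$$
where the second case uses $(1-\gamma/4)^2\ge1/(1+\gamma)$.

Let $G$ be $\lambda$-isolated at scale $L$. Color $G$ red and the other clean points blue. Put $g_j=(3/4)^jL$ and $t_j=L-g_j$, so that $t_{j+1}=t_j+g_j/4$. Let $\mathcal P_0$ be the partition into singletons, and let $\mathcal P_j=\mathcal P(t_j)$ for $j\ge1$.

We construct functions $a_j,b_j$ and $c_j=1-a_j-b_j$ that satisfy the hypotheses of Lemma 3 for $(\mathcal P_j,t_j,g_j)$. On every member $A$ of $\mathcal P_j$, and hence on every union of members, they will also satisfy:

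(i) $a_j(A)$ and $b_j(A)$ are at most the red and blue fractions of $A$, respectively;

(ii) $c_j(A)\le4^j|A\cap Z|/|A|$.

Let $a_0,b_0$ be the indicators of the two colors. On each $N\in\mathcal P_{j+1}$, set
$$a_{j+1}=\max\{2a_j(N)-1,\,0\},\qquad b_{j+1}=\max\{2b_j(N)-1,\,0\}.$$
At most one of these is positive. They do not exceed $a_j(N)$ and $b_j(N)$, so (i) persists.

For (ii), we check that $c_{j+1}(N)\le4c_j(N)$. This is trivial if $c_j(N)\ge\frac14$. Otherwise Lemma 3(a) lets us assume $a_j(N)>\frac12$, and then
$$c_{j+1}(N)=2\big(b_j(N)+c_j(N)\big)\le4c_j(N).$$

For (3), take distinct $A,B\in\mathcal P_{j+1}$. If the bracket vanishes, we use $d(A,B)>t_{j+1}$. Otherwise we may assume that $u=a_{j+1}(A)$ and $v=b_{j+1}(B)$ are positive, so that the bracket equals $uv$. Since $u+v\ge2uv$,
$$d(A,B)\ge t_j+g_j\frac{(1+u)(1+v)}4\ge t_j+g_j\frac{1+3uv}4=t_{j+1}+g_{j+1}uv .$$
This completes the construction.

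Now let $x\notin D$ be red, and let $j<J$. By (ii), $c_j<4^j\theta<\frac14$ on the member of $\mathcal P_j$ containing $x$ and on all its ancestors. The same holds on its subnodes, since $c_j$ is constant on that member. By Lemma 3(b) and induction, $a_j(x)>0$ for every $j\le J$.

By (i) and Lemma 3(a), the member $N$ of $\mathcal P_J$ containing $x$ has red fraction at least
$$a_{J-1}(N)\ge1-2c_{J-1}(N)>1-\epsilon,\qquad\text{where }\epsilon=4^J\theta/2 .$$
The symmetric statement holds for blue points, so $N$ contains no blue point outside $D$.

If two distinct members of $\mathcal P_J$ contained points of $G\setminus D$, then Lemma 2(b) and (7) would give
$$\operatorname{diam}(G)>(1-4\epsilon)t_J\ge L/\lambda,$$
a contradiction. Hence $N\setminus D=G\setminus D$. For $\lambda=8$ we have $t_J=L/4$. □

### Proof of Theorem 4

Write $p=p_{\min}$. Center separability gives
$$\Delta\ge2f\sqrt{\frac{\phi_*}{\max_r n_r}}\ge576\sqrt{\frac{\phi_*}{pn}} .$$
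Hence at most $324\phi_*/\Delta^2\le pn/1024$ points of $X$ are farther than $\Delta/18$ from their own mean. Let $Z$ be the sampled points of this kind, and let $G_r$ be the other sampled points of $T_r$. Chernoff's bounds give
$$\Pr\big[|Z|>mp/512\big]\le e^{-mp/3072},\qquad \Pr\big[|G_r|<3mp/4\big]\le e^{-mp/33}.$$
Assume that none of these $k+1$ events occurs.

Each $G_r$ is 8-isolated in the sample at the common scale $8\Delta/9$. Theorem 2 gives a set $D$ with $|D|\le mp/32$, and distinct members $A_1,\dots,A_k$ of $\mathcal P(2\Delta/9)$ with $A_r\setminus D=G_r\setminus D$. These components are large, and every point outside them lies in $D$. From this stage on, a component is large exactly when it contains some $A_r$.

Algorithm 2 therefore selects components $B_1,\dots,B_k$ with $A_r\subseteq B_r\subseteq G_r\cup D$. At most a $1/16$ fraction of $B_r$ lies outside $G_r$.

Let $h$ be the height of the next merge. Every $B_r$ has height at most $h$, so by Lemma 2(a) the average distance from $B_r$ to $\mu_r$ is at most $\Delta/18+h/8$. For a pair with $\|\mu_r-\mu_s\|=\Delta$, this gives
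$$h\le d(B_r,B_s)\le\Delta+\Delta/9+h/4,$$
so $h\le40\Delta/27$. The mean $\nu_r$ of each $B_r$ thus satisfies
$$\|\nu_r-\mu_r\|\le\frac{\Delta}{18}+\frac{5\Delta}{27}<\frac\Delta4 .$$

Finally, suppose that $x\in T_r$ is assigned to $\nu_s$ with $s\ne r$. Then $\|x-\mu_s\|\le\|x-\mu_r\|+\Delta/2$, so $\|x-\mu_r\|\ge\|\mu_r-\mu_s\|/4$. By center separability, $x$ contributes at least $f^2\phi_*/(16\min\{n_r,n_s\})$ to $\phi_*$. For each $r$, every point of $C_r\triangle T_r$ therefore contributes at least $f^2\phi_*/(16n_r)$, and there are at most $16n_r/f^2$ such points. □
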